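# The Approximability of Social-Aware VR Shopping: Ratio 2.242, and a Tight Threshold for Many Slots

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Social-aware VR Group-Item Configuration (SVGIC) problem, every user is shown $k$ distinct items in $k$ slots, and friends gain utility when they see the same item at the same slot. Ko et al. gave a 4-approximation and proved NP-hardness of approximation within $32/31-\epsilon$. We give a deterministic 2.242-approximation for every $k$. We also determine the approximation threshold as $k\to\infty$. It is a constant $\rho^*$, given by a variational formula, with $2.1<\rho^*<2.2$. For every $\epsilon>0$ and all sufficiently large $k$, ratio $\rho^*+\epsilon$ is achievable in deterministic polynomial time, while ratio $\rho^*-\epsilon$ is NP-hard. In particular, SVGIC has no 2-approximation unless P = NP, although it has one for $k=1$.

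## 1. Introduction

A virtual store can show each visitor a different item on the same shelf. This serves individual taste, but friends can most easily discuss an item when they see it in the same place. Ko, Lai, Shuai, Yang, Lee and Yu [14] modeled this trade-off as the SVGIC problem. Their algorithms AVG and AVG-D round a linear program (LP) and achieve ratio 4. For a single slot, AVG achieves ratio 2.

With several slots, friends must agree on positions as well as on items.

**Example 1.** Let $k=2$, and let three friends want the item pairs $\{a,b\}$, $\{b,c\}$ and $\{c,a\}$. Each can be shown both of her items, and the LP counts all three shared items as co-displayed. However, co-displaying all three would properly color a triangle with two slots. So at most two can be co-displayed. ∎

We show that aligning positions makes the problem strictly harder to approximate, and we find its exact cost when there are many slots. Our contributions are as follows.

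- We define a constant $\rho^*$ by a variational formula and prove $2.1<\rho^*<2.2$ (Proposition 1).
- For every $\epsilon>0$ and every fixed $k\ge k_0(\epsilon)$, we prove that SVGIC is NP-hard to approximate within $\rho^*-\epsilon$ (Theorem 1).
- We give a deterministic 2.242-approximation for all $k$ (Theorem 2).
- We give a deterministic $(\rho^*+\epsilon)$-approximation for $k\ge k_0(\epsilon)$ (Theorem 3). The integrality gap of the LP also tends to $\rho^*$ as $k\to\infty$ (Corollary 1).

Section 2 discusses earlier work. Section 3 defines the problem and the constant, and proves the hardness result. Section 4 presents the algorithms, and Section 5 states what remains open.

## 2. Related Work

**SVGIC and Labeling.** To our knowledge, the ratio 4 of [14] is the best published guarantee for general $k$. AVG adapts the dependent rounding of Kleinberg and Tardos [13]. We keep the compact LP of [14] and replace the rounding.

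**Covering Problems.** A lower bound stronger than $32/31$ is implicit in the work of Cardinal and Dumeunier [6]. Their maximum 1-mean set cover problem is a special case of SVGIC with $k=1$, and they prove that approximating it within any factor below 2 is NP-hard. The previous bounds for SVGIC were therefore in effect 2 and 4. Our reduction adapts Feige's partition systems [9]. It starts from the coloring game of Feige, Halldórsson, Kortsarz and Srinivasan [10], and uses their idea of permuting colors to obtain many disjoint solutions. Thresholds described by Poisson distributions are also known for concave coverage [3].

**Correlated Rounding.** Shared random priorities, such as exponential clocks [5], are a standard rounding tool. The constant $(1-e^{-2})/2$, which underlies the first half of our two-bid algorithm, is familiar from contention resolution for matchings; see [4]. Recent work treats correlated sampling of unordered $k$-sets [2, 7]. Those guarantees concern which items are chosen, and do not concern their positions.

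**Random Matchings.** Dughmi, Roughgarden and Yan [8] used discrete Hessians to show that Poisson rounding is concave for matroid rank sums. Lemma 2 combines their argument with a known exchange property of gross substitutes [12, 17]. Lemma 7 uses the cavity method, which has a long history for random matchings [1, 11]. We prove the versions that we need.

## 3. Problem Formulation and Hardness Results

### 3.1 Problem Formulation

There are $n$ users, $k$ slots and a set $\mathcal C$ of $m\ge k$ items. A *configuration* is a map $\mathbf A:V\times[k]\to\mathcal C$ such that each $\mathbf A(u,\cdot)$ is injective.

**Problem:** SVGIC [14].

**Given:** A directed social network $(V,E)$, preference utilities $\mathrm p(u,c)\ge0$, social utilities $\tau(u,v,c)\ge0$, a weight $\lambda\in[0,1]$, and $k$.

**Find:** A configuration maximizing
$$(1-\lambda)\sum_{u,s}\mathrm p(u,\mathbf A(u,s))+\lambda\sum_{(u,v)\in E}\ \sum_{s:\,\mathbf A(u,s)=\mathbf A(v,s)}\tau(u,v,\mathbf A(u,s)).$$

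We write OPT for the maximum. A *partial* configuration may leave slots empty. It can be completed with unused items without losing utility, so it suffices to construct partial configurations.

### 3.2 The Threshold Constant

Let $G$ be the distribution function of a probability law on $[0,1]$. Let $Q$ be its quantile function, and let $P_1,P_2,\dots$ be independent samples from it. For a finite vector $w$ with entries in $[0,1]$, put
$$C(G)=\int_0^1(1-G+G\ln G)\,dz=\int_0^1Q(y)\ln\frac1y\,dy,\qquad D_G(w)=\mathbb E\max_i\,(w_i-P_i)^+ .$$
The two expressions for $C(G)$ agree because $1-g+g\ln g=\int_g^1\ln(1/y)\,dy$. Throughout, $|\cdot|$ denotes the Euclidean norm of a vector.

**Definition 1.** Let $\Gamma_G(w)=2D_G(w)-|w|^2$. Define
$$\alpha^*=\inf_G\Big\{2C(G)+\sup_w\Gamma_G(w)\Big\},\qquad\rho^*=1/\alpha^*,$$
where $w$ ranges over vectors of all finite lengths.

Informally, $G$ is the distribution of the price of a slot, and $w_i$ is the probability that an item obtains its $i$-th choice of slot.

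**Proposition 1.** $0.4548<\alpha^*\le\frac9{16}-\frac{\ln2}8$. Hence $2.1<\rho^*<2.2$.

*Proof.* We first prove the lower bound. Let $\kappa_1=1$ and $\kappa_{j+1}=\kappa_je^{-\kappa_j}$. Draw $a_1,\dots,a_5$ independently, where $a_j$ has density $1/(\kappa_ja)$ on $[\kappa_{j+1},\kappa_j]$. Then
$$\mathbb Ea_j=1-e^{-\kappa_j},\qquad \mathbb Ea_j^2=\kappa_j(1-e^{-2\kappa_j})/2 .$$
Put $b_j=\prod_{i<j}(1-a_i)$ and $w_j=a_jb_j$. Note that $\mathbb Eb_j=\kappa_j$.

Given any $G$, write $P_j=Q(U_j)$ with $U_j$ uniform. Selecting the first $j$ with $U_j\le a_j$, if there is one, gives
$$D_G(w)\ge|w|^2-\sum_jb_j\int_0^{a_j}Q .$$
The intervals $[\kappa_{j+1},\kappa_j]$ do not overlap, so the last sum has expectation at most $\int_0^1\frac{da}a\int_0^aQ=C(G)$. Therefore $\alpha^*\ge\mathbb E|w|^2=\sum_j\mathbb Ea_j^2\,\mathbb Eb_j^2$. The five terms exceed $0.43233$, $0.01610$, $0.00410$, $0.00156$ and $0.00073$, and these sum to $0.45482$.

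We then prove the upper bound. Take $G(z)=\min(2z,\frac12)$ for $z\le\frac12$, and $G(z)=z$ otherwise. Then $2C(G)=\frac7{16}-\frac{\ln2}8$, so it suffices to show $\Gamma_G(w)\le\frac18$. Assume $w_1\ge w_2\ge\cdots$.

Suppose $w_1\le\frac14$, and put $g_i(z)=2(w_i-z)^+\in[0,\frac12]$. Then
$$\Gamma_G(w)=\int_0^{1/4}\Big[2-2\prod_i(1-g_i)-\sum_ig_i\Big]dz .$$
The integrand is multilinear in the $g_i$, so it is at most $\max_{j\in\mathbb Z_{\ge0}}(2-2^{1-j}-j/2)=\frac12$. This gives the claim.

Now suppose $w_1>\frac14$. Adding one coordinate at a time gives $\Gamma_G(w)=\sum_j\Gamma_j$, where
$$\Gamma_j=2\int_0^{w_j}\Big[G(z)\prod_{i<j}\big(1-G(w_i-w_j+z)\big)-z\Big]dz .$$
Here $\Gamma_1=\frac18-x^2$ with $x=(\frac12-w_1)^+$. For $j\ge2$, let $e_j=(\frac14-w_1+w_j)^+\le\min(w_j,\frac14)$. The factor with $i=1$ is at most $\frac12+2(e_j-z)^+$, and every other factor is at most $1-G(z)$. Since $G(z)\le2z$, we obtain
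$$\Gamma_j\le\int_0^{w_j}\big[G(1-G)^{j-2}-2z\big]dz+\tfrac43e_j^3 .$$

For $j\ge3$, this integrand is nonpositive, and it is at most $-4z^2$ on $[0,\frac14]$. So $\Gamma_j\le0$. For $j=2$, let $y=(\min(w_2,\frac12)-\frac14)^+$. The integral is at most $-y^2$, and $e_2\le\min(x+y,\frac14)$. Hence
$$\Gamma_1+\Gamma_2\le\tfrac18-x^2-y^2+\tfrac13(x+y)^2\le\tfrac18 .\qquad∎$$

### 3.3 Matchings and Slot Prices

A *row* is a vector $a$ with one entry $a_s\in[0,1]$ for each slot. For a multiset $S$ of rows and a set $X$ of slots, let $f(S,X)$ be the maximum weight of a matching between $S$ and the slots outside $X$, where the edge $(a,s)$ has weight $a_s$. Matchings use only edges of positive weight.

The *price* of slot $s$ is
$$\pi_s(S,X)=f(S,X)-f(S,X\cup\{s\})\quad\text{for }s\notin X,$$
and $\pi_s(S,X)=1$ for $s\in X$. Prices lie in $[0,1]$. We omit $X$ when it is empty.

**Lemma 1.**

(a) $f(S+a,X)-f(S,X)=\max_s\,(a_s-\pi_s(S,X))^+$.

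(b) Prices are nondecreasing in $X$ and in $S$, and $f(\cdot,X)$ is submodular.

(c) For all rows $a,b,c$,
$$f(S+a+b)+f(S+c)\le\max\{f(S+a+c)+f(S+b),\ f(S+b+c)+f(S+a)\}.$$

*Proof.* Part (a) follows by trying each slot for $a$.

Consider the union of two matchings. Two vertices on the same side that are both uncovered by the second matching lie in different components. Indeed, a path between them would have even length, so one of its end edges would belong to the second matching.

For (b), take optimal matchings avoiding $X$ and $X\cup\{s,s'\}$, and swap them on the component of $s$. The resulting matchings avoid $X\cup\{s\}$ and $X\cup\{s'\}$. Hence $\pi_s(S,X)\le\pi_s(S,X\cup\{s'\})$. By (a), deleting $s$ cannot raise the marginal value of a row $a$, which is equivalent to $\pi_s(S+a,X)\ge\pi_s(S,X)$. Applying (a) again gives submodularity.

For (c), take optimal matchings for $S+a+b$ and $S+c$. The rows $a$ and $b$ lie in different components, so by symmetry we may assume that $a$ is not in the component of $c$. Swapping on the union of the components of $b$ and $c$ gives matchings for $S+a+c$ and $S+b$. ∎

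For a finitely supported measure $\nu$, let $\Pi_\nu$ be a Poisson process with mean measure $\nu$. It contains an independent Poisson($\nu(a)$) number of copies of each $a$. We also use the Mecke identity [15], valid for any Poisson process $\Pi$ with finite mean measure $\nu$ and any measurable $\varphi\ge 0$:
$$\mathbb E\sum_{a\in\Pi}\varphi(a,\Pi-a)=\int\mathbb E\,\varphi(a,\Pi)\,d\nu(a).$$

### 3.4 Hardness Result

**Theorem 1.** For every $\epsilon>0$ there is $k_0$ such that, for every fixed $k\ge k_0$, it is NP-hard to approximate SVGIC with $k$ slots within $\rho^*-\epsilon$. This holds even if $\mathrm p\equiv0$ and $\tau\in\{0,1\}$.

The reduction relies on three lemmas. The first bounds the matching value of a Poisson process.

**Lemma 2.** If $\nu$ is a finitely supported measure on $[0,1]^k$ of mass at most $k$, then
$$2\,\mathbb Ef(\Pi_\nu)-\int|w|^2\,d\nu\le k\alpha^* .$$

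*Proof.* We first show that $\Phi(\nu)=\mathbb Ef(\Pi_\nu)$ is concave on the measures supported by any finite set of rows. Its partial derivatives are $\mathbb E[f(\Pi_\nu+a)-f(\Pi_\nu)]$. Its Hessian is $-\mathbb E\,h(\Pi_\nu)$, where
$$h_{ab}(S)=f(S+a)+f(S+b)-f(S+a+b)-f(S).$$
Lemma 1 gives $h_{ab}\ge0$ and $h_{ab}\ge\min(h_{ac},h_{bc})$, also when some of the rows are equal. So for each $y\ge0$, the relation $h_{ab}>y$ is symmetric and transitive. Its indicator matrix is a direct sum of all-ones blocks and a zero block, and is positive semidefinite. Integrating over $y$ shows that $h$ is positive semidefinite, so $\Phi$ is concave.

Now let $G$ have finite support and $G(0)>0$. Define $\nu_0$ on positive multiples of the unit vectors by
$$\nu_0\{z\mathbf e_s:z>y\}=-\ln G(y)\qquad(s\in[k],\ y\in[0,1]).$$
In $\Pi_{\nu_0}$, the price of a slot is the largest weight offered to it. These prices are independent with law $G$. Thus $\Phi(\nu_0)=k\int(1-G)$, and the gradient of $\Phi$ at $\nu_0$ is $D_G$. Since $D_G(z\mathbf e_s)=\int_0^zG$, we also have $\int D_G\,d\nu_0=-k\int G\ln G$. The tangent inequality at $\nu_0$ therefore reads
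$$\Phi(\nu)\le kC(G)+\int D_G\,d\nu .$$
By continuity in $Q\in L^1$, this holds for every $G$. Since $\sup_w\Gamma_G(w)\ge0$ and $\nu$ has mass at most $k$, the lemma follows. ∎

The second lemma replaces independent bundles of rows by Poisson processes, provided that each bundle rarely touches any given slot.

**Lemma 3.** Let $(S_b)_b$ be finitely many independent random multisets of rows on $k$ slots, each taking finitely many values. Let $\nu_b$ be the mean measure of $S_b$, let $\nu=\sum_b\nu_b$, and let $M(s,b)=\nu_b\{w:w_s>0\}$. If $J$ is a positive integer and $M(s,b)\le J^{-2}$ for all $s,b$, then
$$\mathbb Ef\Big(\sum_bS_b\Big)\le\mathbb Ef(\Pi_\nu)+\frac1J\Big(k+2\sum_{s,b}M(s,b)\Big).$$

*Proof.* Let $Z,Z_1,Z_2,\dots$ be independent sets, each containing every slot independently with probability $J^{-2}$. Let $X=Z_1\cup\dots\cup Z_j$, with $j$ uniform in $\{0,\dots,J-1\}$. Deleting $X$ costs at most $\mathbb E|X|\le k/J$. For every $S$ and $s$, telescoping over $j$ gives
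$$\mathbb E[\pi_s(S,X\cup Z)-\pi_s(S,X)]\le1/J.\tag{1}$$
It suffices to show that replacing one $S_b$ by $\Pi_{\nu_b}$ lowers $\mathbb Ef(\cdot,X)$ by at most $\frac2J\sum_sM(s,b)$.

Condition on $X$ and on the multiset $S$ of all other rows. Let $g(w)=f(S+w,X)-f(S,X)$. By submodularity, adding $S_b$ gains at most $\int g\,d\nu_b$ in expectation.

Assign each $w$ with $g(w)>0$ to a slot attaining the maximum in Lemma 1(a). The $\nu_b$-mass $m_s$ assigned to $s$ is at most $M(s,b)$. Let $O$ be the set of slots to which some point of $\Pi_{\nu_b}$ is assigned. For each $s\in O$, pick such a point $w^s$ uniformly and match it to $s$. By monotonicity of prices,
$$f(S,X)-f(S,X\cup O)\le\sum_{s\in O}\pi_s\big(S,X\cup (O\setminus\{s\})\big).$$
So adding $\Pi_{\nu_b}$ gains at least
$$\sum_{s\in O}g(w^s)-\sum_{s\in O}\Big[\pi_s\big(S,X\cup(O\setminus\{s\})\big)-\pi_s(S,X)\Big].$$

Since $(1-e^{-m_s})/m_s\ge1-m_s$, the first sum has expectation at least $\int g\,d\nu_b-J^{-2}\sum_sM(s,b)$. The events $s\in O$ are independent, with probabilities at most $M(s,b)\le J^{-2}$. Thus $O\setminus\{s\}$ is independent of the event $s\in O$ and is stochastically dominated by $Z$. After averaging over $X$, inequality (1) bounds the expected second sum by $J^{-1}\sum_sM(s,b)$. ∎

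The third lemma is the known source of hardness. Given a 5-regular graph, consider the following two-prover game. Choose a uniform $\ell$-tuple $q$ of edges. Choose a uniform endpoint of each edge, forming a tuple $r$; we write $q\sim r$. One prover receives $q$ and returns a proper 3-coloring of each edge, which is one of $6^\ell$ answers $a$. The other receives $r$ and returns $b\in[3]^\ell$. They win if $b$ equals the restriction $\phi_{qr}(a)$ of $a$ to $r$.

**Lemma 4** ([10, Proposition 15] and [16])**.** For some $\gamma_0>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least a $\gamma_0$ fraction of the edges monochromatic. In the second case the game has value at most $\omega_\ell=2^{-\Omega(\ell)}$, where the implied constant depends only on $\gamma_0$.

*Proof of Theorem 1.* Fix a small $\delta>0$, then a large $\ell$, and then any $k$ for which $N=\lfloor k/6^\ell\rfloor$ is large. Put $k'=N6^\ell$. We construct an instance as follows.

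- The items are the triples $(q,a,i)$, where $a$ is an answer to $q$ and $i\in[N]$.
- The users are the tuples $u=(r,(q_b)_{b\in[3]^\ell})$ with $q_b\sim r$ for every $b$.
- The *list* of $u$ is $I(u)=\{(q_b,a,i):b\in[3]^\ell,\ \phi_{q_br}(a)=b,\ i\in[N]\}$.
- All ordered pairs of distinct users are edges, $\lambda=1$, $\mathrm p\equiv0$, and $\tau(u,v,c)=\mathbf 1[c\in I(u)\cap I(v)]$.

The instance has polynomial size. Every list has $k'$ items. By regularity, every item lies in the same number $\Delta\ge2^\ell$ of lists.

*Completeness.* Let $\chi$ be a proper coloring. For each $\ell$-tuple $g$ of permutations of the colors, using $g_j\circ\chi$ in coordinate $j$ gives a perfect strategy $(a_g(q),b_g(r))$. For each $q$, the map $g\mapsto a_g(q)$ is a bijection onto the answers.

Index $k'$ slots by the pairs $(g,i)$. Show item $(q,a_g(q),i)$ at slot $(g,i)$ to every user who lists it. A user lists exactly one such item for each of these slots, namely the one with $b=b_g(r)$. So this is a valid partial configuration, and $\mathrm{OPT}\ge m\Delta(\Delta-1)$.

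*Soundness.* Fix any configuration. Let $F_{cs}$ be the fraction of the users listing $c$ who see $c$ at slot $s$. The utility is at most $\Delta^2\sum_c|F_c|^2$.

For $c=(q,a,i)$ and $r\sim q$, let $F^r_{cs}$ be the same fraction among users with first component $r$. The entries of each vector $F_c$ and $F_c^r$ sum to at most 1, and $F_c$ is the average of $F_c^r$ over $r\sim q$. Define the row $w_c^r$ by
$$w^r_{cs}=F_{cs}\cdot\mathbf 1[F_{cs}\ge\delta\text{ and }F^r_{cs}\ge\delta].$$
For either value of the indicator,
$$2w^r_{cs}F^r_{cs}-(w^r_{cs})^2\ \ge\ 2F_{cs}F^r_{cs}-F_{cs}^2-2\delta(F_{cs}+F^r_{cs}).$$

Let $S_u$ be the multiset of rows $w_c^r$ with $c\in I(u)$, where $r$ is the first component of $u$. Sum the last inequality over $s$, and average over a uniform user $u$ and a uniform $c\in I(u)$. The display of $u$ defines a matching of $S_u$, so
$$\frac1m\sum_c|F_c|^2\le4\delta+\frac1{k'}\,\mathbb E_u\Big[2f(S_u)-\sum_{w\in S_u}|w|^2\Big].\tag{2}$$

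Given $r$, we have $S_u=\sum_bS_b$, where $S_b$ depends only on $q_b$. These bundles are independent. Every row has at most $1/\delta$ nonzero entries, so $\sum_{s,b}M(s,b)\le k/\delta$.

Among users with first component $r$, all items of a bundle are listed by the same users. Hence their values $F^r_{cs}$ sum to at most 1 for each $s$. So at most $1/\delta$ rows of a bundle are nonzero at $s$. It follows that $M(s,b)\le\eta_r(s)/\delta$, where
$$L_q(s)=\{a:F_{(q,a,i),s}\ge\delta\text{ for some }i\},\qquad\eta_r(s)=\max_b\Pr_{q\sim r}\big[b\in\phi_{qr}(L_q(s))\big].$$

Each slot $s$ gives a strategy for the game. The first prover answers uniformly from $L_q(s)$ when this set is nonempty, and the second answers the maximizing $b$. Thus, for any $L>0$,
$$\mathbb E_r\,\eta_r(s)\le L\omega_\ell+\Pr_q[|L_q(s)|>L].$$
Since $\sum_s|L_q(s)|\le k/\delta$, taking $L=\omega_\ell^{-1/2}$ gives $\mathbb E_{r,s}\,\eta_r(s)\le(1+1/\delta)\sqrt{\omega_\ell}$.

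Let $J=\lceil\delta^{-2}\rceil$, and call $s$ *heavy* for $r$ if $\eta_r(s)>\delta J^{-2}$. If $\ell$ is large enough in terms of $\delta$ alone, the expected number of heavy slots is at most $\delta k$. Set all entries at heavy slots to zero. This lowers $f$ by at most the number of heavy slots, and it increases no norm. Lemmas 3 and 2 now apply for each $r$. They bound the expectation in (2) by
$$2\delta k+\frac{2(k+2k/\delta)}J+k\alpha^*\le k(\alpha^*+8\delta).$$
Therefore
$$\frac{\mathrm{OPT}}{m\Delta(\Delta-1)}\le\frac{\Delta}{\Delta-1}\Big(4\delta+\big(1+\tfrac1N\big)(\alpha^*+8\delta)\Big).$$
Our choice of parameters makes the right side arbitrarily close to $\alpha^*$. ∎

## 4. Algorithm Design

### 4.1 LP Relaxation

We use the compact relaxation of [14]. Subject to $0\le x_u^c\le1$ and $\sum_cx_u^c=k$ for every $u$, it maximizes
$$(1-\lambda)\sum_{u,c}\mathrm p(u,c)\,x_u^c+\lambda\sum_{(u,v)\in E}\sum_c\tau(u,v,c)\min(x_u^c,x_v^c).$$
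It can be solved in polynomial time, and its value is at least OPT.

**Definition 2.** A randomized rounding is *$\beta$-aligned* if, for every feasible $x$, every item $c$ and all users $u,v$ (including $u=v$),
$$\Pr[u\text{ and }v\text{ see }c\text{ at the same slot}]\ge\beta\min(x_u^c,x_v^c).$$

Such a rounding earns at least $\beta$ times the LP value in expectation. We construct aligned roundings in Sections 4.2 and 4.3, and derandomize them in Section 4.4.

### 4.2 Two-Bid Algorithm

**Theorem 2.** SVGIC has a deterministic polynomial-time 2.242-approximation for all $k$.

Each item bids for two slots, and an item with a weak first bid receives a strong second bid. For $k\ge2$, let $T=-k\ln(1-1/k)$, so that $1<T<k$. The formula
$$\Pr[\theta\le z,\ t\le t_0]=k(1-e^{-zt_0/k})$$
defines a distribution of pairs $(\theta,t)$ on $[0,1]\times[0,T]$. Indeed, its total mass is 1, and its density $(1-zt_0/k)e^{-zt_0/k}$ is nonnegative.

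**Algorithm 1 (Two-Bid Rounding).**

1. For each item $c$, independently draw $(\theta_c,t_c)$ from this distribution. Also draw two independent uniform slots $\sigma_c$ and $\sigma_c'$.
2. For user $u$, every item with $\theta_c\le x_u^c$ bids for $\sigma_c$ at time $t_c$, and for $\sigma'_c$ at time $2T-t_c$.
3. Each slot of $u$ goes to its earliest bid. An item that wins two slots keeps only $\sigma_c$.

For $k=1$ we use exponential clocks [5]. Draw independent $\mathrm{Exp}(1)$ variables $\xi_c$, and show $u$ the item minimizing $\xi_c/x_u^c$.

**Lemma 5.** For every $k$, this rounding is $\beta_0$-aligned, where
$$\beta_0=\tfrac12-2e^{-3}+\tfrac52e^{-4}>1/2.2411 .$$

*Proof.* Fix $u,v,c$ with $y=\min(x_u^c,x_v^c)>0$. Let $z_j=\max(x_u^j,x_v^j)$ and $Z=\sum_{j\ne c}z_j$, so that $y+Z\le2k$. For $k=1$, both users see $c$ with probability at least $\mathbb E\,e^{-\xi_cZ/y}=y/(y+Z)\ge y/2$.

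Now let $k\ge2$ and $\gamma=1-1/k$. For each slot $s$,
$$\Pr[\sigma_j=s,\ \theta_j\le z,\ t_j\le t]=1-e^{-zt/k},\qquad\Pr[\theta_c\le y,\ t_c\in dt]=ye^{-yt/k}\,dt.\tag{3}$$
So the first bid of $c$ wins for both users with probability
$$\int_0^Tye^{-(y+Z)t/k}\,dt\ge y\,\frac{1-e^{-2T}}2.\tag{4}$$

We next consider the second bid. Condition on $\theta_c\le y$, $t_c=t$ and $\sigma_c=s\ne s'=\sigma'_c$. Item $j$ beats this bid for $u$ or $v$ exactly when one of the following events occurs:
$$B_j=\{\sigma_j=s',\ \theta_j\le z_j\},\qquad B_j'=\{\sigma_j'=s',\ \theta_j\le z_j,\ t_j>t\}.$$
By (3), $\Pr[B_j]=1-e^{-z_jT/k}$ and $\Pr[B_j']\le1-e^{-z_j(T-t)/k}$. The two events are positively correlated, since $\Pr[B_j\mid B_j']=1/k\ge\Pr[B_j]$. Let $W$ be the event that none of the $B_j,B'_j$ occurs for $j\ne c$. Then
$$\Pr[W]\ge e^{-Z(2T-t)/k}.$$

Conditioned on $W$, the items remain independent. The event $\{\sigma_j=s,\ \theta_j\le x_u^j,\ t_j<t\}$ is disjoint from $B_j\cup B_j'$, so conditioning can only raise its probability. Hence, given $W$, the first bid of $c$ loses for $u$ with probability at least
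$$1-e^{-(k-x_u^c)t/k}\ge1-e^{-\gamma t}\ge\gamma(1-e^{-t}).$$
The same holds for $v$. For each $j$, the events that $j$ beats this first bid for $u$ and for $v$ are nested. By independence over $j$, the two losses are positively correlated.

If $W$ and both losses occur, then both users see $c$ at $s'$. This case is disjoint from the one in (4). Using $\Pr[\sigma_c\ne\sigma'_c]=\gamma$ and $t\le2T-t$, its probability is at least
$$y\gamma^3\int_0^Te^{-2(2T-t)}(1-e^{-t})^2dt=y\gamma^3e^{-4T}\int_0^T(e^t-1)^2dt.\tag{5}$$

It remains to remove the dependence on $k$. Put $r=e^{-2(T-1)}\in(0,1)$ and
$$I=e^{-4}\int_0^1(e^t-1)^2dt=\tfrac12e^{-2}-2e^{-3}+\tfrac52e^{-4}.$$
Since $e^{t+T-1}-1\ge e^{T-1}(e^t-1)$, we have $e^{-4T}\int_0^T(e^t-1)^2dt\ge rI$. Also $\gamma\ge r$, because
$$-\ln\gamma=\sum_{j\ge1}\frac1{jk^j}\le\sum_{j\ge1}\frac2{(j+1)k^j}=2(T-1).$$
So (4) and (5) sum to at least $y(\frac12-\frac12e^{-2}r+Ir^4)$. As $4I<0.056<\frac12e^{-2}$, this expression decreases in $r$ on $[0,1]$. Its value at $r=1$ is $\beta_0y$. ∎

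### 4.3 Block Matching Algorithm

**Theorem 3.** For every $\epsilon>0$ there is $k_0$ such that SVGIC restricted to $k\ge k_0$ has a deterministic polynomial-time $(\rho^*+\epsilon)$-approximation.

The algorithm gives items shared random weights on a few slots, and each user solves a maximum-weight matching problem. We first extract the weight distribution from Definition 1.

**Lemma 6.** For every $\epsilon>0$ there are $d\ge2$, a finite set $\mathcal W\subset[0,1]^d$ of rational vectors, and a rational distribution $\mu$ with support $\mathcal W$, such that $\mathcal W$ is closed under setting coordinates to zero and
$$2\inf_GB(G)-\mathbb E_\mu|w|^2>\alpha^*-\epsilon,\qquad\text{where }B(G)=C(G)+\mathbb E_\mu D_G(w).$$

*Proof.* The quantile functions form a compact convex subset of $L^1[0,1]$. For each $w$, the function $2C(G)+\Gamma_G(w)$ is continuous and convex in $Q$. As $w$ ranges over rational vectors, the open sets on which this function exceeds $\alpha^*-\epsilon$ cover the space. Take a finite subcover. The minimax theorem gives a distribution on these finitely many vectors that satisfies the strict inequality.

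Pad the vectors with zeros to a common length $d\ge2$, and close the set under zeroing coordinates. A small perturbation makes the distribution rational with full support and preserves the inequality. ∎

Consider a block of $K$ slots. A *request* is a tuple $a=(w;s_1,\dots,s_d)\in\mathcal W\times[K]^d$. It represents the row with entries $a_s=\max\{w_i:s_i=s\}$, where an empty maximum is 0. Thus $|a|\le|w|$. Let $\mu_K$ be the law of a request with $w\sim\mu$ and independent uniform slots. Let $\Pi$ be a Poisson process of requests with mean measure $K\mu_K$.

**Lemma 7.** As $K\to\infty$ with $\mu$ fixed, $\mathbb Ef(\Pi)/K\ge\inf_GB(G)-o(1)$.

*Proof.* For a distribution function $H$ on $[0,1]$, draw $w\sim\mu$ and independent $P_i\sim H$. Let $Y_1\ge Y_2$ be the two largest of the numbers $(w_i-P_i)^+$. Define
$$b_i=w_i-\max_{j\ne i}(w_j-P_j)^+,\qquad\Lambda_H(z)=\sum_i\Pr[b_i>z]\le d .$$
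We have $Y_1-Y_2=\sum_i(b_i-P_i)^+$, and $b_i$ is independent of $P_i$. Hence $\mathbb E_H[Y_1-Y_2]=\int_0^1H\Lambda_H$, which gives
$$\int_0^1(1-H)+\mathbb E_HY_2=B(H)-\int_0^1H(\ln H+\Lambda_H).\tag{6}$$
Coupling by quantiles also shows $\|\Lambda_H-\Lambda_{H'}\|_1\le d^2\|H-H'\|_1$.

*Step 1: prices are stable.* Let $\Pi^0$ consist of the requests in $\Pi$ that do not name slot $K$. By Lemma 1(b), for $s<K$,
$$\pi_s(\Pi^0)\le\pi_s(\Pi)\le\pi_s(\Pi,\{K\}).$$
Form $\Pi^1$ from $\Pi$ by giving each coordinate that names $K$ weight zero and a fresh uniform slot in $[K-1]$. Then $\pi_s(\Pi,\{K\})=\pi_s(\Pi^1)$.

In both $\Pi^0$ and $\Pi^1$, the slots are independent and uniform in $[K-1]$. In both, the numbers of requests with each $w\in\mathcal W$ are independent Poisson variables with means $K\mu(w)+O(1)$. Since every $\mu(w)>0$, the two laws have total variation distance $O(K^{-1/2})$. Therefore
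$$\mathbb E[\pi_s(\Pi,\{K\})-\pi_s(\Pi^0)]=o(1).\tag{7}$$
Let $G$ and $G^0$ be the empirical distribution functions of $(\pi_s(\Pi))_{s\le K}$ and $(\pi_s(\Pi^0))_{s<K}$. It follows that $\mathbb E\|G-G^0\|_1=o(1)$.

*Step 2: the value in terms of $G$.* Fix an optimal matching of $\Pi$. Unmatched slots have price zero. So $f(\Pi)$ is the sum of all prices plus the surpluses $a_s-\pi_s(\Pi)$ of the matched pairs $(a,s)$. Such a surplus equals $f(\Pi,\{s\})-f(\Pi-a,\{s\})$. By Lemma 1(a), it is at least $\varphi(a,\Pi-a)$, where
$$\varphi(a,S)=\min_i\max_{j\ne i}\big(w_j-\pi_{s_j}(S,\{s_i\})\big)^+ .$$
An unmatched request has marginal value zero, so Lemma 1 gives $\varphi(a,\Pi-a)=0$ for it. By the Mecke identity,
$$\mathbb Ef(\Pi)/K\ge\mathbb E\int_0^1(1-G)+\mathbb E\,\varphi(a,\Pi),$$
where $a\sim\mu_K$ is independent of $\Pi$.

The slots of $a$ are distinct with probability $1-o(1)$. By (7) and symmetry, replacing each $\pi_{s_j}(\Pi,\{s_i\})$ by $\pi_{s_j}(\Pi)$ changes the expectation by $o(1)$. Given $\Pi$, these prices are independent samples from $G$, and the min-max expression becomes $Y_2$. By (6),
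$$\mathbb Ef(\Pi)/K\ge\mathbb EB(G)-\mathbb E\int_0^1G(\ln G+\Lambda_G)-o(1).\tag{8}$$

*Step 3: the correction term is at most $o(1)$.* Suppose $a\in\Pi$ names $K$ only in position $i$. Matching $a$ to $K$ and using submodularity gives
$$\pi_K(\Pi)\ge w_i-\big[f(\Pi,\{K\})-f(\Pi-a,\{K\})\big]\ge w_i-\max_{j\ne i}\big(w_j-\pi_{s_j}(\Pi^0)\big)^+ .$$
Given $\Pi^0$, the number of such requests for which the last expression exceeds $z$ is Poisson with mean $(1-1/K)^{d-1}\Lambda_{G^0}(z)$. Hence
$$\Pr[\pi_K(\Pi)\le z\mid\Pi^0]\le e^{-\Lambda_{G^0}(z)}+O(1/K).$$

Multiply by $G^0(z)e^{\Lambda_{G^0}(z)}\le e^d$, integrate over $z$, and take expectations. Step 1 and the Lipschitz bound on $\Lambda$ let us replace $G^0$ by $G$ at cost $o(1)$. Symmetry among the slots then lets us replace $\mathbf 1[\pi_K(\Pi)\le z]$ by $G(z)$. We obtain
$$\mathbb E\int_0^1G^2e^{\Lambda_G}\le\mathbb E\int_0^1G+o(1).$$
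Finally, $G(\ln G+\Lambda_G)\le G(Ge^{\Lambda_G}-1)$, since $\ln t\le t-1$. Substituting into (8) proves the lemma. ∎

Fix a deterministic polynomial-time rule that selects an optimal matching for each multiset of requests. A request is *placed at $s$* in $S$ if it occurs exactly once in $S$ and the rule matches it to $s$. Let
$$F_s(a)=\Pr[a\text{ is placed at }s\text{ in }\Pi+a].$$
The expected number of points of $\Pi$ that have a duplicate is at most $K\cdot K^{1-d}\le1$. By the Mecke identity, $K\,\mathbb E_a\langle a,F(a)\rangle\ge\mathbb Ef(\Pi)-1$, where $a\sim\mu_K$. Also $|F(a)|^2\ge2\langle a,F(a)\rangle-|a|^2$. By Lemmas 6 and 7, we can therefore fix a constant $K=K(\epsilon)$ with
$$\mathbb E_a|F(a)|^2\ge\alpha^*-\epsilon.\tag{9}$$

**Algorithm 2 (Block Matching).**

1. Form $\lfloor k/K\rfloor$ disjoint blocks of $K$ slots.
2. Each item independently selects at most one block, choosing each block with probability $1-e^{-K/k}$.
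3. An item that selected a block draws a Poisson($K/k$) number of points there, conditioned on this number being positive. Each point is an independent pair $(\theta,a)$, with $\theta$ uniform in $[0,1]$ and $a\sim\mu_K$.
4. In each block, user $u$ collects the requests of those points $(\theta,a)$ of each item $c$ that have $\theta\le x_u^c$. She applies the matching rule to this multiset.
5. User $u$ sees $c$ at slot $s$ if $c$ has exactly one point, and she collected this point and placed it at $s$.

The probabilities in step 2 sum to at most 1. Step 5 yields a valid partial configuration.

**Lemma 8.** For $k\ge K$, Algorithm 2 is $(\alpha^*-\epsilon-2K/k)$-aligned.

*Proof.* Fix a block. Within it, the points of the items form independent Poisson processes, each of total mean $K/k$. Since $\sum_jx_u^j=k$, the multiset $\Pi_u$ collected by $u$ has the law of $\Pi$.

Split $\Pi_u$ and $\Pi_v$ into the points collected by both users and two private parts. The three parts are independent. The private parts have the same law, because $\sum_j(x_u^j-x_v^j)^+=\sum_j(x_v^j-x_u^j)^+$. Conditioning on the common part and applying Jensen's inequality gives
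$$\Pr[a\text{ is placed at }s\text{ in both }\Pi_u+a\text{ and }\Pi_v+a]\ge F_s(a)^2 .$$

Let $y=\min(x_u^c,x_v^c)$. Apply the Mecke identity to the points of $c$ with $\theta\le y$. The probability that $c$ has a further point in the block is at most $K/k$. So by (9), both users see $c$ at the same slot of this block with probability at least
$$\frac Kk\,y\,\Big(\alpha^*-\epsilon-\frac Kk\Big).$$
These events are disjoint for different blocks, and $\lfloor k/K\rfloor K/k\ge1-K/k$. Summing over the blocks proves the lemma. ∎

### 4.4 Derandomization

*Proof of Theorems 2 and 3.* By Lemmas 5 and 8, it suffices to derandomize each rounding while losing at most $\zeta\cdot\mathrm{OPT}$, for an arbitrarily small constant $\zeta>0$.

We first make the random choices discrete.

- A threshold $\theta$ matters only through its position among the $n$ values $x_u^c$.
- The times $t_c$, and the variables $\ln\xi_c$ for $k=1$, have bounded densities and at most exponential tails. They enter only through polynomially many comparisons between different items. We round them to a grid of size $\mathrm{poly}(n,m,1/\zeta)$, and break ties by item index.
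- In Algorithm 2 the expected total number of points is at most $m$. We cap each item's number of points at $O(m/\zeta)$.
- We approximate all probabilities by rationals.

With polynomial precision, the discrete and original procedures can be coupled to give the same partial configuration with probability at least $1-\zeta$. No partial configuration earns more than OPT, so the expected loss is at most $\zeta\cdot\mathrm{OPT}$.

We then fix the choices one at a time by the method of conditional expectations. There are polynomially many choices, each with polynomially many outcomes. We need the conditional probability that $u$ and $v$ both see $c$ at $s$. To compute it, first enumerate the data of $c$; in Algorithm 2 only outcomes with one point matter. The other items remain independent.

In Algorithm 1, and for $k=1$, the event is a Boolean combination of at most four events of the form "no other item beats this bid of $c$ for this user". The probability of any intersection of these events is a product over items, so inclusion–exclusion applies.

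In Algorithm 2, the event depends only on how many copies of each request $u$ and $v$ collect in the block. The number of possible requests is constant, so the pair of count vectors has polynomially many values. Its distribution is computed by convolution over the points and items. ∎

**Corollary 1.** The worst-case integrality gap of the LP with $k$ slots tends to $\rho^*$ as $k\to\infty$.

*Proof.* Lemma 8 gives the upper bound. For the lower bound, apply the construction of Theorem 1 to the complete graph on six vertices. It is 5-regular and not 3-colorable, so the value of its game tends to zero by [16], and the soundness analysis applies. Setting $x_u^c=1$ for all $c\in I(u)$, and completing $x$ arbitrarily, gives LP value at least $m\Delta(\Delta-1)$. ∎

## 5. Conclusion

We have improved the approximation ratio for SVGIC from 4 to 2.242 for every number of slots. As $k\to\infty$, the optimal polynomial-time ratio converges to $\rho^*\in(2.1,2.2)$, assuming P ≠ NP.

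Our matching bounds require $k$ to be large. We have not determined the threshold for small $k\ge2$, so when $k$ is unrestricted we only place the optimal ratio in $[\rho^*,2.242]$. It remains open whether ratio $\rho^*+\epsilon$ is achievable for every $k$, and whether $\rho^*$ has a closed form.
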